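\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZZ}{\mathbf{Z}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Projections of determinantal point processes:\\ a short proof by orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\XX$ be a determinantal point process on a product of compact sets, and let $\XX_I$ be the pattern obtained by keeping the coordinates indexed by $I$. When the kernel is separable, Mazoyer, Coeurjolly and Amblard computed all the intensity functions of $\XX_I$ by a double induction on the cycles of a permutation. We give a short proof of their theorem in which the determinant is integrated column by column, before it is expanded. The only integrals to be evaluated are inner products of orthonormal functions. The same computation shows that $\XX_I$ is a superposition of independent determinantal processes. It also applies, unchanged, to non-separable Fourier kernels and to orthogonal polynomial ensembles with a product weight.
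\end{abstract}

\section*{Introduction}

A design for a computer experiment should spread its points evenly, and should still do so once inactive factors have been removed. For a random design $\XX$ in $\RR^d$, this is a question about the projected process $\XX_I$, which retains the coordinates in a set $I\subseteq\{1,\dots,d\}$. Determinantal point processes (DPPs), which go back to \cite{Macchi}, are natural candidates, since they are repulsive and have explicit moments \cite{HKPV,LMR}.

Projections of DPPs were studied by Mazoyer, Coeurjolly and Amblard \cite{MCA}. Their main result, Theorem~2.1 of that paper, gives the intensity functions of $\XX_I$ when the kernel is a product $K_IK_{I^c}$ of kernels in the retained and the discarded coordinates. Their proof is the only one we know of. It expands the determinant and evaluates a $k$-fold integral for each permutation, with one recursion along a cycle and a second one over the cycles. A separate argument, which rests on the trace formula for the Laplace functional of a DPP, identifies the law of $\XX_I$ \cite[Theorem~C.1]{MCA}. Both arguments use separability. In \cite[Section~2.2]{CMA}, the law and even the repulsiveness of $\XX_I$ are left open for the non-separable ensembles of \cite{BH}.

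We integrate first and expand afterwards. Once $K_{I^c}$ is diagonalized, moving a factor from each row to the matching column leaves each integration variable in a single column. Orthonormality then gives
\[
\rho^{(k)}_{\XX_I}\big(x^{(1)},\dots,x^{(k)}\big)
=\sum_{\ell_1,\dots,\ell_k}\lambda_{\ell_1}\cdots\lambda_{\ell_k}
\det\Big[K_I\big(x^{(i)},x^{(j)}\big)\ind_{\ell_i=\ell_j}\Big]_{i,j=1}^k ,
\]
where the $\lambda_l$ are the eigenvalues of $K_{I^c}$. Expanding these determinants gives the main theorem of \cite{MCA}, and factoring them into blocks gives the law of $\XX_I$. One three-line computation thus replaces the two recursions and the trace formula. Its one analytic tool is Mercer's theorem, which belongs to the standing framework of \cite{MCA}, although their cycle computation does not use it.

The ingredients are classical. Moving factors into a determinant in order to integrate it one line at a time is the usual proof of Andr\'eief's identity \cite{Andreief}, see \cite[Section~2.2]{Forrester}. Summing over labels that are constant on cycles is the standard way, going back to Schur, of computing the trace of a permutation on a tensor power. That orthogonality in a discarded variable creates independence is the idea behind Kostlan's theorem on the moduli of Ginibre eigenvalues \cite{Kostlan}, see also \cite{HKPV}. The work closest in method is that of Dubach \cite{Dubach}, who obtains independent determinantal blocks for powers of these eigenvalues from Andr\'eief's identity. Our contribution is to apply these ideas directly to the intensity functions of a projected DPP.

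Section~\ref{sec:backgr} fixes the notation. Section~\ref{sec:proj} states the results, and Section~\ref{sec:ex} treats two non-separable examples. The complete proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}. Appendix~\ref{app:law} concerns only the law of $\XX_I$.

\section{Background and notation}\label{sec:backgr}

\subsection{Spatial point processes}

We regard a simple point process $\XX$ on a compact set $B\subset\RR^d$ as a random finite subset of $B$. Its $k$th order intensity function is defined by requiring that, for all measurable $h:B^k\to\RR^+$,
\begin{equation}\label{eq:campbell}
\EE\sum^{\neq}_{z^{(1)},\dots,z^{(k)}\in\XX}h\big(z^{(1)},\dots,z^{(k)}\big)=\int_{B^k}h\,\rho^{(k)}_\XX ,
\end{equation}
where the sum is over $k$-tuples of distinct points. This determines $\rho^{(k)}_\XX$ almost everywhere. Pointwise statements refer to the versions displayed below, at pairwise distinct points. We write $\rho_\XX=\rho^{(1)}_\XX$. Wherever $\rho_\XX(z)\rho_\XX(w)>0$, the pair correlation function (pcf) is
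\[
g_\XX(z,w)=\frac{\rho^{(2)}_\XX(z,w)}{\rho_\XX(z)\rho_\XX(w)}.
\]
We call $\XX$ repulsive if $g_\XX\le1$.

\subsection{Determinantal point processes}

By a kernel we mean a continuous covariance function, that is, a continuous Hermitian non-negative definite function of two variables. We write $\XX\sim\DPP_B(K)$ if, for all $k\ge1$,
\[
\rho^{(k)}_\XX\big(z^{(1)},\dots,z^{(k)}\big)=\det\Big[K\big(z^{(i)},z^{(j)}\big)\Big]_{i,j=1}^k .
\]
In this case
\begin{equation}\label{eq:pcfDPP}
1-g_\XX(z,w)=\frac{|K(z,w)|^2}{K(z,z)K(w,w)}.
\end{equation}
Such a process exists if and only if all eigenvalues of $K$ are at most $1$ \cite[Theorem~22]{HKPV}.

For a kernel $L$ on a compact set $D$, put $\tr_D(L)=\int_DL(u,u)\,\de u$, $L^{(1)}=L$ and $L^{(m)}(u,v)=\int_DL^{(m-1)}(u,s)L(s,v)\,\de s$. Mercer's theorem \cite[Sec.~98]{RN} provides a countable orthonormal family $(\phi_l)_{l\in\NN}$ in $L^2(D)$ and eigenvalues $\lambda_l>0$ such that
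\begin{equation}\label{eq:mercer}
L(u,v)=\sum_{l\in\NN}\lambda_l\,\phi_l(u)\overline{\phi_l(v)},
\end{equation}
absolutely and uniformly for $u,v$ outside a null subset of $D$. By termwise integration, $L^{(m)}$ has the same expansion with coefficients $\lambda_l^m$, and so
\begin{equation}\label{eq:traces}
\tr_D\big(L^{(m)}\big)=\sum_{l\in\NN}\lambda_l^m<\infty,\qquad m\ge1.
\end{equation}

\section{Projection of a determinantal point process}\label{sec:proj}

\subsection{Projection for a general kernel}

Let $B=B_1\times\dots\times B_d$ be compact and let $I\subseteq\{1,\dots,d\}$ be non-empty. Set $B_I=\prod_{i\in I}B_i$, and write the points of $B$ as $z=(x,u)$ with $x=z_I\in B_I$ and $u\in B_{I^c}$. If $I^c$ is empty, $B_{I^c}$ is a single point of mass one. The projected process is $\XX_I=\{z_I:z\in\XX\}$.

The following lemma is the determinantal case of \cite[Lemma~2.1]{MCA}. We prove it in Appendix~\ref{app:lemma}, where we also check that no two points merge under projection.

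\begin{lemma}\label{lem:proj}
If $\XX\sim\DPP_B(K)$, then for every $k\ge1$, with $\de u=\de u^{(1)}\cdots\de u^{(k)}$,
\begin{equation}\label{eq:proj}
\rho^{(k)}_{\XX_I}\big(x^{(1)},\dots,x^{(k)}\big)=\int_{(B_{I^c})^k}\det\Big[K\big((x^{(i)},u^{(i)}),(x^{(j)},u^{(j)})\big)\Big]_{i,j=1}^k\de u .
\end{equation}
\end{lemma}

The qualitative conclusion of \cite{MCA}, that $\XX_I$ is repulsive, follows at once and needs no separability. Indeed, the cases $k=1,2$ of \eqref{eq:proj} give
\begin{equation}\label{eq:repulsive}
\rho_{\XX_I}(x)\rho_{\XX_I}(y)-\rho^{(2)}_{\XX_I}(x,y)=\int_{(B_{I^c})^2}\big|K\big((x,u),(y,v)\big)\big|^2\de u\,\de v\ \ge\ 0 .
\end{equation}
Hence $g_{\XX_I}\le1$, with strict inequality if $K$ has no zeros.

\subsection{Distribution of $\XX_I$}

\noindent\textbf{Assumption \eqref{hyp:sep}.} There are kernels $K_I$ on $B_I$ and $K_{I^c}$ on $B_{I^c}$ such that
\begin{equation}\label{hyp:sep}\tag{$H[I]$}
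K\big((x,u),(y,v)\big)=K_I(x,y)\,K_{I^c}(u,v).
\end{equation}

\begin{theorem}[{\cite[Theorem~2.1]{MCA}}]\label{thm:main}
Suppose that $\XX\sim\DPP_B(K)$ and that \eqref{hyp:sep} holds. Put $t_m=\tr_{B_{I^c}}\big(K_{I^c}^{(m)}\big)$. For every $k\ge1$,
\begin{equation}\label{eq:main}
\rho^{(k)}_{\XX_I}\big(x^{(1)},\dots,x^{(k)}\big)=\sum_{\sigma\in S_k}(-1)^{k-C(\sigma)}\prod_{i=1}^kK_I\big(x^{(i)},x^{(\sigma(i))}\big)\prod_{\gamma}t_{|\gamma|},
\end{equation}
where $\gamma$ runs over the $C(\sigma)$ cycles of the permutation $\sigma$, fixed points included, and $|\gamma|$ is the length of $\gamma$. In particular $\rho_{\XX_I}(x)=t_1K_I(x,x)$ and, wherever the pcf is defined,
\begin{equation}\label{eq:pcf}
g_{\XX_I}(x,y)=1-\frac{t_2}{t_1^2}\big(1-g_{\YY^{(I)}}(x,y)\big),\qquad \YY^{(I)}\sim\DPP_{B_I}(K_I).
\end{equation}
\end{theorem}

Formula \eqref{eq:main} is the one in \cite{MCA}, where the fixed points are collected in a separate factor $t_1^{k-c(\sigma)}$, with $c(\sigma)$ the number of points moved by $\sigma$. The existence of $\YY^{(I)}$ is no restriction. Replacing $(K_I,K_{I^c})$ by $(cK_I,K_{I^c}/c)$ changes neither $t_2/t_1^2$ nor the ratio in \eqref{eq:pcfDPP}, and $\DPP_{B_I}(cK_I)$ exists for small $c>0$.

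The integration in Appendix~\ref{app:main} uses only the following consequence of \eqref{hyp:sep}.

\medskip
\noindent\textbf{Assumption \eqref{hyp:orth}.} There are a countable orthonormal family $(\phi_l)_{l\in\NN}$ in $L^2(B_{I^c})$ and kernels $Q_l$ on $B_I$, with $\sum_l\|Q_l\|_\infty<\infty$, such that
\begin{equation}\label{hyp:orth}\tag{$O[I]$}
K\big((x,u),(y,v)\big)=\sum_{l\in\NN}Q_l(x,y)\,\phi_l(u)\overline{\phi_l(v)},
\end{equation}
with absolute convergence for all $x,y$ and all $u,v$ outside a null subset of $B_{I^c}$.

\begin{theorem}\label{thm:law}
Suppose that $\XX\sim\DPP_B(K)$ and that \eqref{hyp:orth} holds. Then $\XX_I$ has the law of the union of independent processes $\ZZZ_l\sim\DPP_{B_I}(Q_l)$, $l\in\NN$.
\end{theorem}

Under \eqref{hyp:sep} one has $Q_l=\lambda_lK_I$, and this is the superposition found in \cite[Theorem~C.1]{MCA}.

\section{Examples}\label{sec:ex}

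The following kernels satisfy \eqref{hyp:orth} for every $I$, although they are in general not separable.

\subsection{Fourier kernels}

Let $B=[0,1]^d$ and $K(z,w)=\sum_{j\in\ZZ^d}\theta_j\mathrm e^{2\mathrm i\pi\langle j,z-w\rangle}$, where the $\theta_j\in[0,1]$ are summable. Grouping the frequencies according to $j_{I^c}$ gives \eqref{hyp:orth} with
\[
\phi_l(u)=\mathrm e^{2\mathrm i\pi\langle l,u\rangle},\qquad
Q_l(x,y)=\sum_{j:\,j_{I^c}=l}\theta_j\,\mathrm e^{2\mathrm i\pi\langle j_I,x-y\rangle}.
\]
Thus $\XX_I$ is a union of independent homogeneous DPPs, one for each slice of the spectrum. The Dirichlet kernels of \cite{MCA,CMA} are the case where $\theta$ is the indicator of a box.

\subsection{Orthogonal polynomial ensembles}

Our proofs are unchanged if Lebesgue measure is replaced by a product of finite measures $\mu_i$ with densities. Take $B=[-1,1]^d$. Let $(p_{i,n})_{n\ge0}$ be the orthonormal polynomials of $\mu_i$, and let $p_j(z)=\prod_ip_{i,j_i}(z_i)$. For this reference measure, the ensemble of \cite{BH} has kernel $K(z,w)=\sum_{j\in E}p_j(z)p_j(w)$ for a finite set $E$ of multi-indices. Then \eqref{hyp:orth} holds with
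\[
\phi_l(u)=\prod_{i\in I^c}p_{i,l_i}(u_i),\qquad
Q_l(x,y)=\sum_{j\in E:\,j_{I^c}=l}\ \prod_{i\in I}p_{i,j_i}(x_i)\,p_{i,j_i}(y_i).
\]
So $\XX_I$ is a finite union of independent DPPs with these explicit kernels, and it is repulsive by \eqref{eq:repulsive}. For product reference measures, this settles both points left open in \cite[Section~2.2]{CMA}.

\section*{Conclusion}

Projections of a DPP are repulsive because its kernel is Hermitian. Their intensity functions and their law follow from orthogonality in the discarded coordinates, through the single identity \eqref{eq:key} below. Separability supplies that orthogonality and turns the resulting sums over eigenvalues into traces.

\appendix

\section{Proof of Lemma~\ref{lem:proj}}\label{app:lemma}

\begin{proof}
The set $\{(z,w)\in B^2:z_I=w_I\}$ is null. By \eqref{eq:campbell} with $k=2$, the map $z\mapsto z_I$ is therefore almost surely a bijection from $\XX$ to $\XX_I$. Now apply \eqref{eq:campbell} to a function $h$ of the retained coordinates only, and integrate over the discarded ones first.
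\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Applying \eqref{eq:mercer} to $K_{I^c}$ gives the expansion \eqref{hyp:orth} with $Q_l=\lambda_lK_I$. Insert it in \eqref{eq:proj}, with summation index $\ell_i$ in row $i$, and write $a^\ell_{ij}=Q_{\ell_i}(x^{(i)},x^{(j)})$. Then
\begin{align}
\rho^{(k)}_{\XX_I}\big(x^{(1)},\dots,x^{(k)}\big)
&=\sum_{\ell\in\NN^k}\int\det\Big[\phi_{\ell_i}(u^{(i)})\;a^\ell_{ij}\,\overline{\phi_{\ell_i}(u^{(j)})}\Big]\,\de u\nonumber\\
&=\sum_{\ell\in\NN^k}\int\det\Big[a^\ell_{ij}\,\overline{\phi_{\ell_i}(u^{(j)})}\;\phi_{\ell_j}(u^{(j)})\Big]\,\de u\nonumber\\
&=\sum_{\ell\in\NN^k}\det\Big[a^\ell_{ij}\,\ind_{\ell_i=\ell_j}\Big].\label{eq:key}
\end{align}
The first line is linearity in the rows. The second moves the factor $\phi_{\ell_i}(u^{(i)})$ from row $i$ to column $i$. Now $u^{(j)}$ occurs only in column $j$, so the third line is linearity in the columns together with orthonormality. Sum and integral may be exchanged: by Cauchy--Schwarz, the determinant in the second line has $L^1$ norm at most $k!\prod_i\|Q_{\ell_i}\|_\infty$, which is summable in $\ell$.

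Expand the determinants in \eqref{eq:key}, where $a^\ell_{ij}=\lambda_{\ell_i}K_I(x^{(i)},x^{(j)})$. A permutation $\sigma$ contributes $(-1)^{k-C(\sigma)}\prod_iK_I(x^{(i)},x^{(\sigma(i))})$ multiplied by
\[
\sum_{\ell:\ \ell\circ\sigma=\ell}\lambda_{\ell_1}\cdots\lambda_{\ell_k}
=\prod_\gamma\sum_{l\in\NN}\lambda_l^{|\gamma|}
=\prod_\gamma t_{|\gamma|}.
\]
Here we used \eqref{eq:traces} and the fact that $\ell\circ\sigma=\ell$ amounts to choosing one label for each cycle. This proves \eqref{eq:main}.

For $k=1$ and $k=2$ it reads $\rho_{\XX_I}(x)=t_1K_I(x,x)$ and
\[
\rho^{(2)}_{\XX_I}(x,y)=t_1^2K_I(x,x)K_I(y,y)-t_2|K_I(x,y)|^2,
\]
which give \eqref{eq:pcf} by \eqref{eq:pcfDPP}.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

\begin{proof}
The series \eqref{hyp:orth} converges in $L^2(B^2)$. Hence, if $\psi$ is an eigenfunction of $Q_l$, then $\psi(x)\phi_l(u)$ is an eigenfunction of $K$ with the same eigenvalue. Since $\XX$ exists, this eigenvalue is at most $1$, so $\ZZZ_l$ exists. The union $\ZZZ$ of the $\ZZZ_l$ has finite mean size $\sum_l\tr_{B_I}(Q_l)$. The $\ZZZ_l$ are almost surely disjoint, because they are independent and have intensity functions.

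Sort the $k$-tuples of distinct points of $\ZZZ$ by the vector $\ell\in\NN^k$ such that $x^{(i)}\in\ZZZ_{\ell_i}$. By independence, the tuples with a given $\ell$ contribute
\[
\prod_{l\in\{\ell_1,\dots,\ell_k\}}\det\Big[Q_l\big(x^{(i)},x^{(j)}\big)\Big]_{i,j:\ \ell_i=\ell_j=l}
\]
to $\rho^{(k)}_\ZZZ$. This is the term indexed by $\ell$ in \eqref{eq:key}, whose matrix is block diagonal once equal labels are grouped. The derivation of \eqref{eq:key} used only \eqref{hyp:orth}, so $\ZZZ$ and $\XX_I$ have the same intensity functions $\rho^{(k)}$.

By \eqref{eq:proj} and Hadamard's inequality, $\int\rho^{(k)}\le\tr_B(K)^k$. For measurable $f:B_I\to[0,1]$, we may therefore expand the products and take expectations term by term, which gives
\[
\EE\prod_{x\in\XX_I}\big(1-f(x)\big)
=1+\sum_{k\ge1}\frac{(-1)^k}{k!}\int_{(B_I)^k}f^{\otimes k}\rho^{(k)}
=\EE\prod_{x\in\ZZZ}\big(1-f(x)\big).
\]
Taking $f=1-\mathrm e^{-h}$ shows that the two processes have the same Laplace functional, and hence the same law.
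\end{proof}

\end{document}
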